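\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\saw}[1]{(\!(#1)\!)}
\newcommand{\BE}{\mathcal{B}}

\begin{document}
\title{On the rounding errors actually committed in barycentric interpolation at Chebyshev points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the size of the rounding errors in barycentric interpolation at $n+1$
Chebyshev points, under binary round to nearest and with no random model for the errors or the data.
The results are asymptotic: $n\to\infty$ and the machine precision is $\eps=n^{-\tau+o(1)}$, with $\tau>2$.
Sums are computed pairwise. The products which define the weights are computed pairwise, or sequentially in any
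order outside a vanishing fraction of all orders. The largest relative error in the weights is then
$(\kappa+o(1))\eps n$, for an explicit $\kappa=0.0891\ldots$
If $\tau$ is not an integer, the backward error of the second formula has exact order $\eps n\log n$, so that
the order of the worst case bound is attained, Lebesgue constant included. For integer $\tau$ this can fail.
\end{abstract}

\section{Introduction}

The polynomial of degree at most $n$ with values $y_k$ at floating point nodes $\hat x_0<\dots<\hat x_n$
is given by the second barycentric formula
\begin{equation}\label{bar2}
q(x)=\sum_{k=0}^n\frac{w_ky_k}{x-\hat x_k}\bigg/\sum_{k=0}^n\frac{w_k}{x-\hat x_k},
\qquad w_k:=\prod_{j\ne k}\frac1{\hat x_k-\hat x_j}.
\end{equation}
It is also given by the first formula, which multiplies the numerator in \eqref{bar2} by $\prod_j(x-\hat x_j)$.
We ask how large the rounding errors really are when the nodes are the rounded
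Chebyshev points $\fl(-\cos(k\pi/n))$ and the weights are computed from \eqref{bar2} with machine precision $\eps$.
The literature suggests three different answers.

\begin{itemize}
\item Worst case analysis \cite{Hig1} bounds the relative errors in the weights by $O(\eps n)$.
Mascarenhas and Camargo \cite{Source} deduce a backward error $O(\eps n\log n)$ for \eqref{bar2}, where
$\log n$ is the order of the Lebesgue constant. This bound is attained only if the errors within a weight add up coherently
and, in addition, the errors of different weights follow the signs of the Lagrange polynomials.

\item Wilkinson's rule of thumb replaces $n$ by $\sqrt n$. If rounding errors are modeled as independent variables with mean zero,
as in \cite{HM}, then all weights have errors $O(\eps\sqrt{n\log n})$ with high probability.

\item The experiments in \cite{Source} show errors close to $0.092\,\eps n$ in the weights, and backward errors close to
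$0.18\,\eps n$, with no logarithm. That article does not explain these numbers, and its lower bound on the backward error
takes the size of the errors in the weights as a hypothesis.
\end{itemize}

We answer the question for binary round to nearest, as $n\to\infty$ with $\eps=n^{-\tau+o(1)}$ and $\tau>2$.
We assume that sums are computed pairwise, and that the products in \eqref{bar2} are computed pairwise, or sequentially in any
order outside a vanishing fraction of all orders. Our conclusions are these:

\begin{itemize}
\item[(i)] The error in each weight is $\eps n$ times an explicit function of the position and the last bits of its node,
up to $o(\eps n)$. The largest error is $(\kappa+o(1))\eps n$, where
\begin{equation}\label{kappa}
\kappa:=\frac1{\pi\sqrt{15}}\log\frac{(1+\sqrt5)(19+\sqrt{105})}{32}=0.08912\ldots
\end{equation}
\item[(ii)] Right next to the nodes, where the trial points of \cite{Source} lie, the largest backward error is $(2\kappa+o(1))\eps n$.
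\item[(iii)] Over the whole interval it has exact order $\eps n\log n$, provided that $\tau$ is not an integer.
In that case the orders of Higham's forward error bounds are also attained, for both formulae.
For the first formula this happens already for the constant function $1$.
\item[(iv)] For every integer $\tau\ge3$ there are sequences $(n,\eps)$ along which the backward error is $o(\eps n\log n)$.
\end{itemize}

The factor $n$ arises because the $n$ differences $\hat x_k-\hat x_j$ share an operand, whose last bits are
discarded again and again in the same way. The factor $\log n$ arises because these last bits, as functions of $k$,
alternate regularly along stretches of $n^c$ consecutive nodes, for some $c>0$.

It is known that probabilistic models of roundoff can fail; see Kahan \cite{Kahan} and the examples in \cite{HM}.
The closest rigorous work goes in the opposite direction. Voevodin \cite{Voe}, Vladimirov \cite{Vla} and Diamond and Vladimirov \cite{DV}
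show that, under nonresonance conditions, a fixed number of quantization errors become independent and uniform when one averages over the
input; see also \cite{DSC} for random floating point inputs. We borrow from \cite{Vla,DV} the idea of
combining Weyl's criterion with an induction over the operations. Here, however, there is a single input for each $n$,
and the number of operations grows with $n$. The articles \cite{Masc,MascCam} study a different effect, of order $\eps n^2$, which
is caused by using the weights of the exact nodes with the rounded ones.

Our results have two limitations. We give no rates for the $o(1)$ terms and no numerical value for the constant in (iii), so we do not claim that
the logarithm is visible in double precision. We also cannot decide whether the sequential product in the
particular order $j=0,1,\dots,n$ is one of the exceptional ones. The constants $\kappa$ and $2\kappa$ are about $3\%$ below the values $0.092$ and $0.184$
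reported for $n=10^6$ in Table~2 of \cite{Source}. That article does not specify the order of its operations, and we do not account for the remaining difference.

Section~\ref{sec_weights} states the main theorem, which holds for a wide class of nodes, and derives (i).
Section~\ref{sec_back} proves (ii)--(iv). Section~\ref{sec_proofs} contains the equidistribution lemmas and ends with the
proof of the main theorem.

\section{The errors in the weights}\label{sec_weights}

We use binary floating point numbers with $p$ significant bits, without overflow or underflow, and $\eps:=2^{1-p}$.
Let $R(v)$ be the integer nearest to $v$, with ties going to the even one. The function $r(v):=R(v)-v$ is odd and has period $2$.
For $z\ne0$ we put $\sigma(z):=2^{\lfloor\log_2|z|\rfloor}$, so that
\begin{equation}\label{round}
\fl(z)=z+\eps\,\sigma(z)\,r\!\left(\frac{z}{\eps\sigma(z)}\right)=:z\,(1+\eps\rho(z)),\qquad|\rho(z)|\le\frac12,
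\end{equation}
and we set $\rho(0):=0$. All limits are taken along a sequence of pairs $(n,\eps)$ such that
\begin{equation}\label{regime}
n\to\infty\qquad\text{and}\qquad\frac{\log(1/\eps)}{\log n}\to\tau\in(2,\infty).
\end{equation}
The condition $\tau>2$ keeps the errors in the Chebyshev points well below the distances between them.

Let $g$ be real analytic on a neighborhood of $[0,1]$, strictly increasing on $[0,1]$, and not an algebraic function.
The nodes are $x_j:=g(j/n)$ and $\hat x_j:=\fl(x_j)$, and we assume that the $\hat x_j$ are distinct.
In the {\it Chebyshev case} $g(t)=-\cos\pi t$ this holds for large $n$.
To compute $w_k$ we form $d_j:=\fl(\hat x_k-\hat x_j)$ for $j\ne k$, set $d_k:=1$, and multiply $d_0,\dots,d_n$ in one of two ways:
\begin{itemize}
\item {\it Pairwise.} We multiply entries $0$ and $1$ of the list, entries $2$ and $3$, and so on, keep an unpaired last entry,
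and repeat until one number is left.
\item {\it Sequentially}, in the order given by a permutation $\varpi$ of $\{0,\dots,n\}$. We set $P_{-1}:=1$ and $P_i:=\fl(P_{i-1}d_{\varpi(i)})$.
\end{itemize}
The computed weight $\hat w_k$ is the rounded reciprocal of the result. As in \cite{Source}, its error is measured by
$\zeta_k:=(w_k-\hat w_k)/\hat w_k$.

For a floating point number $x$ and a real $y\notin\{0,x\}$, write $a=\sigma(y)$ and $b=\sigma(x-y)$, and let
\begin{equation}\label{def_mu}
\mu(x,y):=\text{the mean of the periodic sequence }\ b\,r\!\left(\frac{x/\eps-ia}{b}\right),\quad i\in\mathbb Z.
\end{equation}
Thus $\eps\mu(x,y)$ is the mean error in subtracting from $x$ a floating point number near $y$. The {\it drift} at $x$ is
\begin{equation}\label{def_D}
D(x):=\int_0^1\frac{\mu(x,g(t))}{x-g(t)}\,dt.
\end{equation}
The integrand is bounded by $1/2$ in absolute value.

\begin{theorem}\label{thm_main}
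Assume \eqref{regime} and the conditions above on the nodes. If the products are computed pairwise then
\begin{equation}\label{main}
\max_{0\le k\le n}\left|\frac{\zeta_k}{\eps n}-D(\hat x_k)\right|\to0.
\end{equation}
Moreover, for large $n$ there are sets $\Pi_n$, containing all but a fraction $\exp(-\sqrt n/3)$ of the permutations,
such that \eqref{main} holds for sequential products uniformly in $\varpi\in\Pi_n$.
\end{theorem}

In the rest of this section and in the next one, the weights are computed in one of the ways covered by Theorem~\ref{thm_main}.
To evaluate the drift in the Chebyshev case, let $\omega(y):=1/(\pi\sqrt{1-y^2})$ and
\begin{equation}\label{def_G}
G(x):=\frac18\left(\int_{1/2}^1\frac{\omega(y)\,dy}{y-x}-\int_{1/2}^{1-x}\frac{\omega(y)\,dy}{y+x}
+\int_{1-x}^1\frac{\omega(y)\,dy}{y+x}\right).
\end{equation}

\begin{corollary}\label{cor_cheb}
In the Chebyshev case $D$ is even and has the following properties.
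\begin{itemize}
\item[(a)] $D(x)=0$ for $1/4\le x\le1$.
\item[(b)] For $1/8\le x<1/4$, $D(x)$ equals $G(x)$, $-G(x)$ or $0$, according as the integer $8x/\eps$ is $1$ modulo $4$,
$3$ modulo $4$, or even. The function $G$ is positive and increasing on $[1/8,1/4]$, and $G(1/4)=\kappa$.
\item[(c)] $|D(x)|<0.084$ for $0\le x<1/8$, and $D(x)\to0$ as $x\to0$, uniformly in $\eps$.
\end{itemize}
Consequently, under \eqref{regime},
\begin{equation}\label{maxmin}
\max_k\zeta_k=(\kappa+o(1))\,\eps n\qquad\text{and}\qquad\min_k\zeta_k=-(\kappa+o(1))\,\eps n.
\end{equation}
\end{corollary}

\noindent{\bf Proof of Corollary \ref{cor_cheb}.}
We have $D(x)=\int_{-1}^1\mu(x,y)\,\omega(y)\,dy/(x-y)$. This is even in $x$ because $\mu(-x,-y)=-\mu(x,y)$, and $D(0)=0$.
Let $x>0$, $h:=\sigma(x)$ and $\xi:=x/\eps$, which is a multiple of $h$.

Let $\saw v:=v-\lfloor v\rfloor-1/2$ for $v\notin\mathbb Z$, and $\saw v:=0$ for $v\in\mathbb Z$. For a power of two $c$, put
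\[
r_c:=-c\,\saw{\xi/c+1/2}\qquad\text{and}\qquad s_c:=-c\,\saw{\xi/c}.
\]
Then $|r_c|+|s_c|\le c/2$, and $r_c=s_c=0$ for $c\le2h$. The identities
\[
\frac{r(v)+r(v+1)}2=-\saw{v+1/2}\qquad\text{and}\qquad\sum_{i=0}^{m-1}\saw{v+i/m}=\saw{mv}
\]
show that $\mu=s_a$ if $a<b$, and $\mu=r_b$ if $a=b$. If $a>b$ then $\mu=b\,r(\xi/b)$. This is again $r_b$, unless
$\xi/b\in1/2+\mathbb Z$, in which case $r_b=0$ and $\mu=\pm b/2$.

Since $a\le1/2$ for $|y|<1$, sorting the $y$ by the value of $c=\min\{a,b\}$ gives
\begin{equation}\label{D_sum}
D(x)=T+\sum_{4h\le c\le1/2}(-r_cA_c+s_cB_c),
\end{equation}
where
\[
A_c:=\int_{c+x}^{\min\{2c+x,1\}}\frac{\omega(y)\,dy}{y-x}-\int_c^{2c-x}\frac{\omega(y)\,dy}{y+x},
\qquad B_c:=\int_{2c-x}^{2c}\frac{\omega(y)\,dy}{y+x}.
\]
The term $T$ accounts for the ties. At most one $c$ satisfies $\xi/c\in1/2+\mathbb Z$, and for it $c\ge2h>x$. If this $c$ is at most $1/4$ then
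\begin{equation}\label{tie}
T=-c\,r(\xi/c)\int_{2c}^{2c+x}\frac{\omega(y)\,dy}{y-x},
\end{equation}
and otherwise $T=0$. For $h\ge1/4$ nothing is left in \eqref{D_sum}, which proves (a).

Let $h=1/8$. If $8\xi$ is even then all terms vanish. If $8\xi\equiv1\pmod4$ then $-r_{1/2}=s_{1/2}=1/8$, and
\eqref{tie} holds with $c=1/4$ and $-c\,r(\xi/c)=1/8$. Hence $D(x)=G(x)$. For $8\xi\equiv3$ all signs are reversed. Next,
\[
8G(x)=\int_{1/2}^1\frac{2x\,\omega(y)\,dy}{y^2-x^2}+2B_{1/2}
\quad\text{and}\quad
\frac{dB_{1/2}}{dx}\ge\omega(3/4)-\int_{3/4}^1\omega>0
\]
for $0<x\le1/4$, so $G$ is positive and increasing. All our integrals can be evaluated with the formula
\begin{equation}\label{primitive}
\int_z^1\frac{\omega(y)\,dy}{y-v}=\frac1{\pi\sqrt{1-v^2}}\log\frac{1-vz+\sqrt{(1-v^2)(1-z^2)}}{z-v},
\end{equation}
valid for $-1<v<z\le1$. It yields
\[
G(1/4)=\frac1{2\pi\sqrt{15}}\left(\log\frac{7+3\sqrt5}2-\log\frac{3+\sqrt5}2+2\log\frac{19+\sqrt{105}}{16}\right)=\kappa,
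\]
and (b) is proved.

Now let $x<1/8$. The term with index $c$ in \eqref{D_sum} is at most $(c/2)\max\{|A_c|,B_c\}$ in absolute value.
In \eqref{tie} we have $x<c$, and convexity gives
\[
|T|\le\omega(5/8)\,\frac c2\log\frac{2c}{2c-x}\le\omega(5/8)\,\frac{\log2}2\,x\le0.142\,x.
\]
The function $A_{1/2}$ vanishes at $x=0$, and its derivative is at least $\omega(7/8)-2\omega(5/8)+\int_{5/8}^1\omega>0$.
Evaluating at $x=1/8$ with \eqref{primitive}, we find that $0\le A_{1/2}\le0.181$ and $B_{1/2}\le0.149$.
For $4h\le c\le1/4$ we have $B_c\le\omega(1/2)\,x/(2c)$ and
\begin{equation}\label{Ac}
A_c=\int_c^{2c}\frac{\omega(v+x)}v\,dv-\int_{c+x}^{2c}\frac{\omega(v-x)}v\,dv,
\end{equation}
which is nonnegative and increasing in $x$. If $h=1/16$ then the only such $c$ is $1/4$, and
\eqref{primitive} at $x=1/8$ gives $A_{1/4}\le0.158$. Therefore
\[
|D(x)|\le0.181/4+0.158/8+0.142/8<0.084.
\]
If $h\le1/32$ then \eqref{Ac} gives $A_c\le\omega(3/8)\,x/c+2x\,\omega'(9/16)\log2$, so each term with $c\le1/4$ is at most $0.23\,x$.
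There are $\log_2(1/(8h))$ such terms, and $x\log_2(1/(8h))\le1/8$. Therefore
\[
|D(x)|\le0.181/4+0.23/8+0.142/16<0.084.
\]
The same estimates show that $D(x)\to0$, since $A_{1/2}$ and $B_{1/2}$ tend to $0$ with $x$. This proves (c).

We have shown that $|D|\le\kappa$. By Lemma~\ref{lem_equi} below and Weyl's criterion, the numbers $8x_k/\eps$, with $x_k$ in any
fixed interval $(1/4-\delta,1/4)$, become uniformly distributed modulo $4$. So the residues $1$ and $3$ both occur for nodes which
tend to $1/4$ from the left, and Theorem~\ref{thm_main} gives \eqref{maxmin}.
\qed
\medskip

The drift depends on where the nodes sit among the floating point numbers.
For the Chebyshev points of $[2,4]$, given by $g(t)=3-\cos\pi t$, all subtractions are exact and $D=0$.
Theorem~\ref{thm_main} then gives $\|\zeta\|_\infty=o(\eps n)$.

\section{Sharp bounds on the backward error}\label{sec_back}

This section concerns the Chebyshev case. Let $X$ be the set of floating point numbers in $[-1,1]$ which are not nodes.
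For $x\in X$ and floating point data $y_k$, we evaluate \eqref{bar2} term by term, with the weights $\hat w_k$ and pairwise summation,
and call the result $\hat q(x)$. Let $\hat\ell_k$ be the Lagrange polynomials of the nodes $\hat x_k$.
The backward error is the least $\|\beta\|_\infty$ such that
\begin{equation}\label{def_back}
\hat q(x)=\sum_k\hat\ell_k(x)\,y_k\,(1+\beta_k).
\end{equation}
We denote its supremum over the data by $\BE(x)$.

\begin{theorem}\label{thm_back}
Assume \eqref{regime}, with Chebyshev nodes, weights as in Theorem~\ref{thm_main} and pairwise summation.
\begin{itemize}
\item[(a)] For fixed $K\ge1$, the supremum of $\BE(x)$ over the $x\in X$ within distance $K\eps$ of a node is $(2\kappa+o(1))\,\eps n$.
\item[(b)] If $\tau$ is not an integer then there are constants $c_\tau>0$ and $C$ such that, for large $n$,
\[
c_\tau\,\eps n\log n\le\sup_{x\in X}\BE(x)\le C\,\eps n\log n.
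\]
\item[(c)] If $\tau$ is an integer and $\eps n^\tau\to\infty$ then $\sup_{x\in X}\BE(x)=o(\eps n\log n)$.
\end{itemize}
\end{theorem}

Part (c) applies, for instance, when $\eps$ is of order $n^{-\tau}\log n$. The upper bound in (b) is the one from \cite{Source}.
\medskip

\noindent{\bf Proof of Theorem \ref{thm_back}.}
Let $\ell_j$ be the Lagrange polynomials of the exact nodes $x_j$. Write $x=-\cos\theta$, $\theta=\pi u/n$ and $\theta_j=\pi j/n$. Then
\begin{equation}\label{lagrange}
\ell_j(x)=(-1)^j\sin(\pi u)\,K_j(u),\qquad K_j(u):=\frac{\gamma_j\sin\theta}{n(\cos\theta_j-\cos\theta)},
\end{equation}
where $\gamma_0=\gamma_n=1/2$ and the other $\gamma_j$ are $1$. Since $\sin\theta\le2\sin((\theta+\theta_j)/2)$, we have $|K_j(u)|\le1/|u-j|$,
and so $\sum_j|\ell_j|=O(\log n)$. Moreover, for $\theta$ in a compact subset of $(0,\pi)$,
\begin{equation}\label{kernel}
K_j(u)=\frac{\gamma_j}{2n}\left(\cot\frac{\theta-\theta_j}2+\cot\frac{\theta+\theta_j}2\right)=\frac1{\pi(u-j)}+O(1/n).
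\end{equation}

Let $\|\cdot\|$ be the sup norm on $[-1,1]$. By Markov's inequality, a polynomial $Q$ of degree at most $n$ changes by $O(\eps n^2\|Q\|)$ when its argument moves by $O(\eps)$,
and $\eps n^2$ decays like a power of $n$. It follows that $\sum_j|\hat\ell_j|=O(\log n)$ as well. It also follows, using $\|\zeta\|_\infty=O(\eps n)$, that
\begin{equation}\label{def_Z}
Z:=\sum_j\zeta_j\hat\ell_j=\sum_j\zeta_j\ell_j+o(\eps n)\qquad\text{and}\qquad\sup_X|Z|=(1+o(1))\|Z\|.
\end{equation}

The usual analysis of pairwise summation \cite[Section 4.2]{Hig} gives
\[
\hat q(x)=\sum_k\hat\ell_k(x)\,y_k\frac{1+\alpha_k}{1+\zeta_k}\bigg/\sum_k\hat\ell_k(x)\frac{1+\alpha'_k}{1+\zeta_k},
\qquad\alpha_k,\alpha'_k=O(\eps\log n).
\]
As $\zeta_k^2=O(\eps)$, the denominator is $1-Z(x)+O(\eps\log^2n)$. Hence \eqref{def_back} holds with
\begin{equation}\label{beta}
\beta_k=Z(x)-\zeta_k+O(\eps\log^2n).
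\end{equation}
When the data vector is the $k$th unit vector, $\beta_k$ is determined by \eqref{def_back}. Thus
\begin{equation}\label{BZ}
\BE(x)=\max_k|Z(x)-\zeta_k|+O(\eps\log^2n).
\end{equation}
If $|x-\hat x_j|\le K\eps$ then $Z(x)=\zeta_j+o(\eps n)$, and (a) follows from \eqref{maxmin}.
Equations \eqref{def_Z} and \eqref{BZ} also show that $\sup_X\BE=(1+o(1))\|Z\|+O(\eps n)$. Clearly $\|Z\|=O(\eps n\log n)$, and it remains to decide when
this order is attained.

\smallskip
{\it Part (b).} Take $j_0$ and $L=\lfloor n^c\rfloor$ from Lemma~\ref{lem_run} below. For $|i|\le L$ the node $\hat x_{j_0+i}$ lies in $(1/8,1/4)$, and
\[
\frac{8x_{j_0+i}}\eps\equiv\frac32+2i+\frac{2i-1}{4L}+o(1/L)\pmod4.
\]
The integer $8\hat x_{j_0+i}/\eps$ is obtained by rounding this number. Modulo $4$ it is therefore $1+2i$ for $-L\le i\le0$,
and $2+2i$ for $1\le i\le L$. By Theorem~\ref{thm_main} and Corollary~\ref{cor_cheb}(b), the bounded numbers
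$v_j:=(-1)^{j-j_0}\zeta_j/(\eps n)$ satisfy, uniformly in $j$,
\[
v_j=G(\hat x_j)+o(1)\ \text{ for }j_0-L\le j\le j_0,\qquad v_j=o(1)\ \text{ for }j_0<j\le j_0+L.
\]
Let $S(u):=\sum_jv_j/(u-j)$, $u_1:=j_0+1/2$ and $u_2:=u_1+\lfloor L/2\rfloor$.
The indexes with $|j-j_0|\le L$ contribute at least $(G(1/8)-o(1))\log L$ to $S(u_1)$, and they contribute $o(\log L)$ to $S(u_2)$.
Every other index contributes $O(L/(j-j_0)^2)$ to $S(u_1)-S(u_2)$, and these contributions add up to $O(1)$. Therefore
\[
\max\{|S(u_1)|,|S(u_2)|\}\ge\big(G(1/8)/2-o(1)\big)\log L.
\]
By \eqref{lagrange}--\eqref{def_Z}, at the points $x$ which correspond to $u=u_1,u_2$ we have $|Z(x)|=\eps n\,(|S(u)|/\pi+O(1))$. This proves (b).

\smallskip
{\it Part (c).} For floating point numbers $x$ of a given sign with $\sigma(x)=h$, the drift $D(x)$ is one of finitely many
uniformly continuous functions of $x$, which do not depend on $\eps$. The choice among them is made by the residue of $x/(\eps h)$ modulo $2/h$.
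This follows from \eqref{def_mu}, \eqref{def_D} and dominated convergence.
Given $\delta>0$, Theorem~\ref{thm_main} and Corollary~\ref{cor_cheb}(a),(c) then show that, for large $n$ and apart from $O(1)$ indexes,
$\zeta_j/(\eps n)$ is within $\delta$ of a fixed finite linear combination of sequences of the form
\[
\chi_j:=\begin{cases}1&\text{if }j/n\in J\text{ and }R(x_j/(\eps h))\equiv i\pmod{2/h},\\0&\text{otherwise.}\end{cases}
\]
Here $h\le1/8$, and $J$ is an interval on which $h\le|g|\le2h$. So it suffices to prove that $\|\sum_j\chi_j\ell_j\|=o(\log n)$ for each such sequence.

Fix $0<\delta'<1$ and let $M:=\lfloor n^{\delta'}\rfloor$. On $nJ$, the derivative of order $\tau$ of $u\mapsto g(u/n)/\eps$ has exact order
$\lambda:=1/(\eps n^\tau)$. We have $\lambda\to0$ and $\lambda=n^{-o(1)}$, and hence $M^2\lambda\to\infty$.
Apply the bound \eqref{vdc} below and Weyl's criterion to the even and the odd $j$ separately. We obtain
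$\sum(-1)^j\chi_j=o(M)$, uniformly over blocks of $M$ consecutive indexes in $nJ$.

Now fix $x$ and use \eqref{lagrange}. The indexes with $|j-u|\le M$ contribute $O(\log M)$ to $\sum_j\chi_j\ell_j(x)$.
Split the other indexes in $nJ$ into blocks of length $M$ on each side of $u$. The incomplete blocks contribute $O(1)$.
On each side $K_j(u)$ is monotone in $j$ and bounded by $1/M$, so replacing it by its first value on each block changes the sum by $O(1)$.
After this replacement the $m$th block contributes $o(1)/m$. The total is $O(\delta'\log n)+o(\log n)$, and $\delta'$ is arbitrary.
\qed
\medskip

For data with $\|y\|_\infty\le1$, the forward error bounds in \cite{Hig1} have order $\eps n\log n$ for the first formula and $\eps n\log^2n$ for the second.
Neither order can be improved.

\begin{corollary}\label{cor_forward}
Under the hypotheses of Theorem~\ref{thm_back}(b), the supremum of $|\hat q(x)-q(x)|$ over $x\in X$ and $\|y\|_\infty\le1$ has exact order $\eps n\log^2n$.
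The first formula, with the same weights and summation and with $y_k=1$ for all $k$, has an error whose supremum over $X$ has exact order $\eps n\log n$.
\end{corollary}

\noindent{\bf Proof of Corollary \ref{cor_forward}.}
We saw that $\sup_X|Z|$ has exact order $\eps n\log n$. By \eqref{beta},
\[
\hat q(x)-q(x)=Z(x)q(x)+O(\eps n\log n),
\]
which gives the upper bound. For the lower bound take $y_k=\operatorname{sign}\hat\ell_k(x)$, for which $q(x)\ge|Z(x)|/\|\zeta\|_\infty$.
In the first formula the product $\prod_j(x-\hat x_j)$ has relative error $O(\eps n)$, in any order of evaluation.
For $y_k=1$ the computed value is therefore $1-Z(x)+O(\eps n)$.
\qed

\section{The distribution of the last bits}\label{sec_proofs}

This section does not depend on the results of the previous two. We write $\ee(v):=\exp(2\pi\sqrt{-1}\,v)$ and use three classical estimates.
In the first two, $\psi$ is a smooth real function on an interval of length $M\ge1$, and $j$ runs over the integers in this interval.

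\begin{itemize}
\item {\it Kusmin--Landau} \cite[Theorem 2.1]{GK}. If $\psi'$ is monotone and $0<\lambda\le|\psi'|\le1/2$ then $\sum_j\ee(\psi(j))=O(1/\lambda)$.

\item {\it Van der Corput} \cite[Theorems 5.9 and 5.13]{Tit}, in a slightly weakened form. If $s\ge2$ and $0<\lambda\le|\psi^{(s)}|\le A\lambda$ then
\begin{equation}\label{vdc}
\Big|\sum_j\ee(\psi(j))\Big|\le C_{s,A}\,M\left(\lambda+\frac1{M^2\lambda}\right)^{1/(2^s-2)}.
\end{equation}

\item {\it Erd\H os--Tur\'an--Koksma} \cite[Theorem 1.21]{DT}. Let $K\ge2$. Suppose that the mean of $\ee(k\cdot v_j)$ over finitely many points $v_j\in\mathbb R^d$ has modulus at most $\eta$
for all $k\in\mathbb Z^d$ with $0<\|k\|_\infty\le K$. Then the fraction of these points in any box modulo $1$ differs from its volume by $O_d(1/K+\eta\log^dK)$.
\end{itemize}

\begin{lemma}\label{lem_equi}
Assume \eqref{regime}. Let $J\subset[0,1]$ be a closed interval and $m\ge1$ an integer. Let $F$ be real analytic on $J$ and not a polynomial,
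and let $F_n\to F$ uniformly on $J$, together with each derivative. Then
\[
\sum_{j/n\in J,\ m\mid j}\ee\big(F_n(j/n)/\eps\big)=o(n).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem_equi}.}
Let $s:=\lfloor\tau\rfloor+1$. The function $F^{(s)}$ has finitely many zeros in $J$. After discarding neighborhoods of them, of arbitrarily small total length,
we may assume that it has none. The $s$th derivative of $u\mapsto F_n(mu/n)/\eps$ then has exact order $1/(\eps n^s)=n^{\tau-s+o(1)}$.
Since $-1\le\tau-s<0$, the bound \eqref{vdc} is $o(n)$.
\qed
\medskip

The next lemma supplies the stretch of nodes used in Theorem~\ref{thm_back}(b). The idea is that the last bits of neighboring nodes are governed by
finitely many Taylor coefficients modulo $1$, and that these coefficients can be prescribed.

\begin{lemma}\label{lem_run}
Assume \eqref{regime} with $\tau\notin\mathbb Z$, and let $g(t)=-\cos\pi t$. There is $c\in(0,1)$, depending only on $\tau$, such that for large $n$ and
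$L:=\lfloor n^c\rfloor$ we can find $j_0$ with $0.15\le x_{j_0}\le0.2$ and
\[
\frac{2x_{j_0+i}}\eps\equiv\frac38+\frac i2+\frac{2i-1}{16L}+o(1/L)\pmod1,
\]
uniformly for integers $|i|\le L$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem_run}.}
Let $f(u):=2g(u/n)/\eps$, $\nu:=\lfloor\tau\rfloor$ and $\lambda:=1/(\eps n^{\nu+1})$. Then $\lambda=n^{-\alpha+o(1)}$, where $\alpha:=\nu+1-\tau\in(0,1)$.
Let $I$ be the interval in $[0,n]$ on which $0.15\le g(u/n)\le0.2$. Its length has order $n$.
No derivative of $f$ vanishes on $I$, and $|f^{(l)}|$ has exact order $1/(\eps n^l)$ there. Consider the points
\[
v_j:=\big(f^{(l)}(j)/l!\big)_{0\le l\le\nu},\qquad j\in I\cap\mathbb Z.
\]
For $k\in\mathbb Z^{\nu+1}$ with $0<\|k\|_\infty\le n^{\alpha/2}$, put $\psi:=\sum_lk_lf^{(l)}/l!$.
Let $l$ be the least index with $k_l\ne0$, and $s:=\nu+1-l$. The terms with larger index contribute $O(\lambda n^{\alpha/2-1})$ to $\psi^{(s)}$.
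Hence $|\psi^{(s)}|$ has exact order $|k_l|\lambda$, which lies between $n^{-\alpha+o(1)}$ and $n^{-\alpha/2+o(1)}$.

If $s\ge2$ we apply \eqref{vdc}. If $s=1$ then $\psi'$ is a multiple of $f^{(\nu+1)}$ and is monotone, so the Kusmin--Landau bound gives $n^{\alpha+o(1)}$.
In both cases $\sum_j\ee(k\cdot v_j)=O(n^{1-c_1})$, for some $c_1=c_1(\tau)>0$.
By the Erd\H os--Tur\'an--Koksma inequality there is $c_2=c_2(\tau)>0$ such that, for large $n$, every cube of side $n^{-c_2}$ contains some $v_j$ modulo $1$.

Take $c:=\min\{c_2,\alpha\}/(\nu+3)$, and choose $j_0$ so that $v_{j_0}$ is within $n^{-c_2}$, modulo $1$, of
\[
\left(\frac38-\frac1{16L},\ \frac12+\frac1{8L},\ 0,\dots,0\right).
\]
Since the powers of $i$ are integers, Taylor's formula gives the stated congruence for $f(j_0+i)$, with error $O(n^{-c_2}L^\nu+\lambda L^{\nu+1})=o(1/L)$.
\qed
\medskip

We return to a general $g$ and compute the mean error of each kind of operation.
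The operands of a multiplication already contain earlier rounding errors, and these are large enough to change its own error completely.
We must show that they do not create a bias.

\begin{lemma}\label{lem_mean}
Under the hypotheses of Theorem~\ref{thm_main}, let $k$ depend on $n$ in such a way that $x:=\hat x_k$ converges to some $x^*$,
and let $d_j$ be the factors of the $k$th weight.
\begin{itemize}
\item[(a)] $\sum_j\rho(x-\hat x_j)=nD(x)+o(n)$.
\item[(b)] If floating point numbers $P$, depending on $n$, converge to an irrational $P^*$ then $\sum_j\rho(Pd_j)=o(n)$.
\item[(c)] Fix $m=2^l\ge2$. For $m\mid j$ and $j+m-1\le n$, let $z_j$ be the exact result of the last multiplication in the
pairwise evaluation of $d_j\cdots d_{j+m-1}$. Then $\sum_j\rho(z_j)=o(n)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem_mean}.}
We treat the three parts together, with $m=1$ in (a) and (b). It suffices to show that every subsequence has a further subsequence along which the claim holds.

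The $j$th term comes from a fixed tree of operations: the rounding of $m$ nodes, $m$ subtractions, and the multiplications, if there are any.
With $t=j/n$, the quantities in this tree approach the functions $g(t)$, $x^*-g(t)$, $P^*(x^*-g(t))$, or powers of $x^*-g(t)$.
The set of $t$ at which one of these functions is zero, or plus or minus a power of two, is closed and countable.
The summands and the integrand in \eqref{def_D} are bounded. We may therefore restrict the sums and the integral to a closed interval $J\subset(0,1)$ which avoids this set.
For large $n$ the index $k$ is then not involved, and the scale $\sigma$ in \eqref{round} has a constant value $\sigma_v$ at each operation $v$.
Fix a power of two $H\ge2\max_v\sigma_v$.

Let $\eps\eta_v$ be the absolute rounding error at $v$. If $v$ is the rounding of a node or a multiplication, let $V_v(t)$ be its value in exact arithmetic,
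with $x$ and $P$ regarded as constants. Thus $V_v(t)$ is $g(t+i/n)$, or $P(x-g(t))$, or a product of factors $x-g(t+i/n)$.
We define the phase $\phi_v:=V_v(t)/\eps\in\mathbb R/H\mathbb Z$.
Give equal weight to the multiples $j$ of $m$ with $j/n\in J$. The vector $(t,\phi,\eta)$ ranges in a fixed compact set, so along a subsequence its
distribution converges to that of some $(\bar t,\bar\phi,\bar\eta)$, with $\bar t$ uniform on $J$.

\smallskip
{\it Step 1: $\bar\phi_v$ is uniform, and independent of $\bar t$ and the phases below $v$ taken together.}
Take integers $n_v\ne0$ and $n_w$, for the phases below $v$, and let $F_n:=(n_vV_v+\sum_wn_wV_w)/H$.
These functions converge, with all derivatives, to $Q(g)$ for a polynomial $Q$. This polynomial is not constant.
That is clear when $v$ is the rounding of a node. In (b) the coefficient of $g$ is $(n_w-n_vP^*)/H\ne0$.
In (c) the term $V_v$ has higher degree than all the others.
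Since $g$ is not algebraic, $Q(g)$ is not a polynomial in $t$. Lemma~\ref{lem_equi} applies on every subinterval $J'$ of $J$, and gives
\[
\mathbb E\Big[\mathbf 1_{J'}(\bar t)\ \ee\Big(\Big(n_v\bar\phi_v+\sum_wn_w\bar\phi_w\Big)\big/H\Big)\Big]=0.
\]
This proves Step 1.

\smallskip
{\it Step 2: $\bar\eta_v$ is almost surely a function of $\bar t$ and the phases at or below $v$.}
We use induction on the tree. If $v$ rounds a node then $\eta_v=\sigma_vr(\phi_v/\sigma_v)$.
By Step 1, $\bar\phi_v$ almost surely avoids the discontinuities of this function, so the identity passes to the limit.

Suppose that $v$ subtracts the node rounded at $w$. Put $a=\sigma_w$ and $b=\sigma_v$. Then
\begin{equation}\label{sub}
\eta_v=b\,r\!\left(\frac{x/\eps-ia}b\right),\qquad\text{where }\ i\equiv R(\phi_w/a)\pmod{H/a}.
\end{equation}
The right hand side is a bounded function of $i$ on a fixed finite set of residues. This function depends on $n$, but it converges along a further subsequence.
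Hence $\bar\eta_v$ is a function of $\bar\phi_w$.

Finally, let $v$ be a multiplication and $z$ its result before rounding. Since $z$ is a polynomial in the earlier errors $\eps\eta_w$,
\[
z/\eps=V_v(t)/\eps+\sum_{w\text{ below }v}c_w(t)\,\eta_w+o(1)
\]
uniformly on $J$, with continuous functions $c_w$ which do not depend on $n$. Thus $z/\eps$ modulo $H$ converges in distribution, jointly with the other variables, to
\[
\bar z:=\bar\phi_v+\sum_wc_w(\bar t)\,\bar\eta_w.
\]
By induction the sum is a function of $\bar t$ and the phases below $v$. By Step 1, $\bar z$ is then uniform and independent of $\bar t$.
In particular it almost surely avoids the discontinuities of the rounding, and $\bar\eta_v=\sigma_vr(\bar z/\sigma_v)$.
This completes Step 2. It also shows that $\mathbb E[\bar\eta_v\mid\bar t\,]=0$ for every multiplication.

\smallskip
The summands in the lemma are the errors $\eta_v$ at the top of the tree, divided by quantities which converge uniformly to
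a continuous function of $t$ without zeros on $J$. This gives (b) and (c).
For (a), Step 1 shows that the residue $i$ in \eqref{sub} becomes uniform and independent of $t$.
By \eqref{def_mu}, the sum over $j/n\in J$ is therefore $n\int_J\mu(x,g(t))\,dt/(x-g(t))+o(n)$.
\qed
\medskip

\noindent{\bf Proof of Theorem \ref{thm_main}.}
By \eqref{round}, $1+\zeta_k$ is the product of the factors $1+\eps\rho$ of all subtractions and multiplications,
divided by one such factor for the reciprocal. Since $\eps n^2\to0$,
\[
\zeta_k/\eps=\sum_j\rho(\hat x_k-\hat x_j)+E_k+O(1),
\]
where $E_k$ is the sum of the $\rho$ of the multiplications. Every sequence of nodes has a convergent subsequence, so parts (a) and (c) of
Lemma~\ref{lem_mean} hold uniformly in $k$. By part (a), it remains to prove that $\max_k|E_k|=o(n)$.

\smallskip
{\it Pairwise products.} Fix $l$. In each of the first $l$ rounds, all multiplications but at most one are of the form in
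Lemma~\ref{lem_mean}(c). These rounds contribute $o(n)$ to $E_k$. Fewer than $(n+1)/2^l$ multiplications remain after them.
Thus $\limsup\max_k|E_k|/n\le2^{-l}$ for every $l$.

\smallskip
{\it Sequential products.} For a given $k$ and a floating point number $P\ne0$, define
\[
b(P):=\frac1{n+1}\sum_j\rho(Pd_j)\qquad\text{and}\qquad b^*(P):=\frac1{n+1}\sum_j\big|b(\fl(Pd_j))\big|.
\]
The summands do not change when $P$ is multiplied by $-1$ or by $2$. We claim that
\begin{equation}\label{bstar}
\max_{k,P}b^*(P)\to0.
\end{equation}
To see this we may assume that $\hat x_k\to x^*$ and $P\to P^*\in[1,2]$. Take $t\in[0,1)$ and $j=\lfloor(n+1)t\rfloor$.
For all but countably many $t$, the numbers $\fl(Pd_j)$ converge to $P^*(x^*-g(t))$ and this limit is irrational.
Lemma~\ref{lem_mean}(b) then gives $b(\fl(Pd_j))\to0$. Integrating in $t$ and using dominated convergence, we obtain \eqref{bstar}.

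Let $\mathcal H$ be the family of the functions $j\mapsto\rho(Pd_j)$ and $j\mapsto|b(\fl(Pd_j))|$, for all $k$ and $P$.
It has at most $2(n+1)/\eps=n^{O(1)}$ members, with values in $[-1/2,1/2]$.
We count the good orders by choosing $\varpi$ uniformly at random.
Let $h\in\mathcal H$, let $\bar h$ be its mean over all $j$, and let $i\le n-n^{3/4}$.
By Hoeffding's inequality for sampling without replacement \cite{Hoe}, the mean of $h$ over $\{\varpi(i),\dots,\varpi(n)\}$
is within $n^{-1/8}$ of $\bar h$, except with probability $2\exp(-2\sqrt n)$. We discard the orders for which this fails for some $h$ and $i$.

Suppose that each $h_i\in\mathcal H$ is determined by $\varpi(0),\dots,\varpi(i-1)$. The differences between $h_i(\varpi(i))$ and the
mean of $h_i$ over $\{\varpi(i),\dots,\varpi(n)\}$ are martingale increments bounded by $1$. By Azuma's inequality \cite{Azu}, their sum
is at most $n^{3/4}$ in absolute value, except with probability $2\exp(-n^{3/2}/(2n+2))$. For the orders which remain,
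\begin{equation}\label{martingale}
\sum_{i=0}^nh_i(\varpi(i))=\sum_{i=0}^n\bar h_i+O(n^{7/8}).
\end{equation}
We use \eqref{martingale} twice for each $k$, with $h_i(j)=\rho(P_{i-1}d_j)$ and with $h_i(j)=|b(\fl(P_{i-1}d_j))|$. This gives
\[
|E_k|\le\sum_{i=0}^n|b(P_{i-1})|+O(n^{7/8})=\sum_{i=0}^nb^*(P_{i-1})+O(n^{7/8}),
\]
which is $o(n)$ by \eqref{bstar}, uniformly in $k$ and $\varpi$. For large $n$ the discarded orders have total probability at most $\exp(-\sqrt n/3)$,
and we let $\Pi_n$ consist of the others.
\qed

\end{document}
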